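# Barriers without an ultimate tangent in control systems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier of a constrained control system is computed backwards from its endpoints, which are located by a tangency condition on the final velocity. We ask whether, under mixed constraints, a barrier trajectory has a tangent at its endpoint at all. We consider dynamics and constraints that are affine in the input. In the plane, for analytic data and a semialgebraic input set, the answer is yes at every endpoint that is not an equilibrium. In dimension three it is no, for an open set of input-affine systems with two inputs and one constraint: the barrier is locally a cone whose trajectories all spiral into the vertex. More generally, every smooth flow on a sphere is exactly the motion of the direction of approach on the barrier of a system of integrators, with one bilinear constraint and a suitable convex input set. After slowing the flow down and adding states, this behaviour persists under all small input-affine perturbations, on a submanifold of the barrier and with a nearby flow.

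**Keywords:** mixed constraints, admissible set, barrier, ultimate tangentiality, invariant manifolds.

## 1 Introduction

This paper is concerned with the endpoints of the barriers studied by Esterhuizen and Lévine [7], who extended the theory of [5] to constraints $g(x,u)\preceq0$ involving both state and input. The *admissible set* consists of the states from which the constraints can be met forever. The *barrier* is the part of its boundary on which some input meets them strictly. A barrier trajectory ends when it reaches the zero set $G_0$ of $\tilde g(x)=\min_u\max_i g_i(x,u)$.

In [7, Proposition 4.3] the endpoint is described by an *ultimate tangentiality* condition, obtained from the left limit of the input at the final time. The proof uses a rank condition. That condition fails on $G_0$ in both examples of [7], and the authors suggest that a continuity argument might replace it there.

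A prior question does not seem to have been asked: *does a barrier trajectory arrive from a definite direction, and if not, how can its direction of approach move?* For analytic gradient flows, the corresponding question is Thom's gradient conjecture, proved in [12]. For systems and constraints affine in the input, we give an answer in three parts.

- In the plane, for analytic data and a semialgebraic input set, a tangent exists at every endpoint that is not an equilibrium (Proposition 3.1). For such an input set, a dense set of planar systems has tangents at all endpoints (Corollary 3.1).
- In general there is no restriction on the motion. Every smooth vector field on a sphere governs the direction of approach, in the time $-\log(\bar t-t)$, on the whole barrier of some system with constant vector fields and one bilinear constraint (Theorem 4.1).
- For sufficiently slow fields, and with enough states, this is stable within the input-affine class (Theorem 5.1 and Corollary 5.1). For an open set of systems in dimension three, no barrier trajectory near a certain endpoint has a tangent. For an open set in dimension nine, some barrier trajectories arrive chaotically.

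Our endpoints are *phase points* in the sense of Dubovitskii and Milyutin, meaning that $g$ and $\partial g/\partial u$ vanish together. Multiplier rules at such points are studied in [6, 3]. Their geometry is known mainly in the plane, through Davydov's classification of limiting direction fields [4] and through the dynamic singularities of path parameterisation, at which Pham [14] computes the slope of the extremal profile.

Optimal inputs without a one-sided limit are known to arise by other mechanisms. One is the vanishing of the switching function at a singular extremal, which produces stable chattering [11], logarithmic spirals [20] and chaos [21]. Another is the accumulation of contacts with a pure state constraint [15, 18]. Sussmann [16] showed that arbitrary measurable inputs can be optimal for specially chosen smooth systems. In our systems the input is a nondegenerate minimiser of the Hamiltonian at every instant before the endpoint, $G_0$ is not touched earlier, and the limiting dynamics can be prescribed.

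Section 2 fixes the setting and Section 3 treats the plane. Section 4 constructs the conical barriers, and Section 5 proves that they persist. Two examples are given in Section 6 and concluding remarks in Section 7. Appendix A contains a perturbation lemma for Hamilton–Jacobi equations.

## 2 Input-Affine Systems with Mixed Constraints

Let $U\subset\mathbb R^m$ be compact and convex. We study
$$\dot x=f(x,u),\qquad u(t)\in U,\qquad g_i(x(t),u(t))\le0\quad\text{a.e.},\quad i=1,\dots,p, \tag{2.1}$$
with $x\in\mathbb R^n$ and measurable $u$, under two assumptions.

**(H1)** $f$ and $g$ are affine in $u$, with coefficients that are $C^\infty$ in $x$.

**(H2)** $|x\cdot f(x,u)|\le C(1+|x|^2)$ on $\mathbb R^n\times U$.

These imply assumptions (A1)–(A3) and (A5) of [7]. With the notation of that paper,
$$U(x)=\{u\in U:g(x,u)\preceq0\},\qquad G_-=\{\tilde g<0\},\qquad G_0=\{\tilde g=0\}.$$
A solution of (2.1) on $[0,\infty)$ is an *admissible curve*. The admissible set $\mathcal A$ is the set of their initial points, and the barrier is $[\partial\mathcal A]_-=\partial\mathcal A\cap G_-$.

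**Definition 2.1.** A *barrier trajectory with endpoint $z$* is an admissible curve such that, for some $0<\bar t<\infty$, we have $x(t)\in[\partial\mathcal A]_-$ for $t<\bar t$ and $x(\bar t)=z\in G_0$. Its *set of limiting directions* $\Omega$ is the set of cluster points of
$$\frac{x(t)-z}{|x(t)-z|}\qquad\text{as }t\uparrow\bar t.$$
It has an *ultimate tangent* if $\Omega$ is a single point.

The set $\Omega$ is nonempty, compact and connected. If the input has a left limit $\bar u$ at $\bar t$ and $f(z,\bar u)\neq0$, then there is an ultimate tangent.

We compare systems with the same $n$, $p$ and $U$ by the possibly infinite distance
$$d\big((f,g),(f',g')\big)=\|f-f'\|_3+\|D_xg-D_xg'\|_3+|g(0,\cdot)-g'(0,\cdot)|.$$
The norms apply to the coefficients of these affine functions of $u$, and $\|\cdot\|_3$ is the uniform $C^3$ norm on $\mathbb R^n$. "Open" and "dense" refer to $d$, among systems satisfying (H1) and (H2). Such open sets are also open in the uniform $C^4$ and Whitney topologies.

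## 3 Endpoints in the Plane

We use standard properties of globally subanalytic sets [17]. They are closed under Boolean operations and projections, and they admit globally subanalytic selections. On the line they are finite unions of points and intervals. Globally subanalytic maps do not increase dimension, and injective ones preserve it.

**Proposition 3.1.** *Let $n=2$, let $f$ and $g$ be real analytic, and let $U$ be semialgebraic. Every barrier trajectory whose endpoint $z$ satisfies $0\notin f(z,U(z))$ has an ultimate tangent.*

*Proof.* The set $f(z,U(z))$ is compact and convex, and $U(\cdot)$ is upper semicontinuous. Hence there are affine coordinates $(x_1,x_2)$ centred at $z$ in which $\dot x_1\ge c>0$ for all $x$ near $z$ and all $u\in U(x)$. The last part of the trajectory is a Lipschitz graph over an interval $x_1<0$. We must show that $x_2/x_1$ converges along it. It suffices to prove that, for each $\kappa\in\mathbb R$, the function $\ell=x_2-\kappa x_1$ is eventually nonnegative or eventually nonpositive along the trajectory.

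Let $M_+(x)$ and $M_-(x)$ be the maximum and minimum of $d\ell\cdot f(x,u)$ over $U(x)$. These functions are locally Lipschitz on $G_-$. Indeed, mixing $u\in U(x)$ with a fixed strictly feasible input, with weight $O(|x-x'|)$, gives an element of $U(x')$.

By subanalyticity, a sufficiently short segment $R=\{\ell=0,\ -\varepsilon<x_1<0\}$ falls into one of three cases.

1. *$R$ is disjoint from $G_-$.* Then the trajectory does not meet $R$.

2. *$R\subset G_-$, and either $M_+\le0$ on $R$ or $M_-\ge0$ on $R$.* In the first event, $\dot\ell\le L|\ell|$ near each point of $R$, with a local constant $L$. By Gronwall's lemma, $\ell$ cannot pass from nonpositive to positive values. The second event is symmetric.

3. *$R\subset G_-$ and $M_-<0<M_+$ on $R$.* By convexity, each point of $R$ has a feasible velocity along $R$. A measurable selection leads to $z$ in finite time. Since $z\in\mathcal A$, we get $R\subset\mathcal A$. At each point of $R$ there are also strictly feasible inputs with $\dot\ell>0$ and with $\dot\ell<0$, and these steer all nearby points to $R$. Thus $R\subset\operatorname{int}\mathcal A$, and the trajectory does not meet $R$.

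In each case the sign of $\ell$ behaves as required. ∎

**Corollary 3.1.** *Let $n=2$ and let $U$ be semialgebraic. For a dense set of systems, every barrier trajectory with an endpoint has an ultimate tangent.*

*Proof.* Analytic systems are dense, by Whitney's approximation theorem [19]. Fix one, and replace $f$ by $f-\beta$ and each $g_i$ by $g_i+e\cdot u-c$, where $(e,c,\beta)\in\mathbb R^{m+3}$.

Let $N_j$ be the set of $(x,u,e)$ such that $|x|\le j$ and $u$ minimises $\max_ig_i(x,u)+e\cdot u$ over $U$. Two of its points with the same $x$ satisfy $(u-u')\cdot(e-e')\le0$. Hence $(x,u,e)\mapsto(x,u-e)$ is injective on $N_j$, and $\dim N_j\le m+2$.

If the modified system has a feasible zero velocity at a point of its set $G_0$, then $(e,c,\beta)$ lies in the image of some $N_j$ under
$$(x,u,e)\mapsto\big(e,\ \max_ig_i(x,u)+e\cdot u,\ f(x,u)\big).$$
These images have measure zero. For all other parameters, Proposition 3.1 applies at every endpoint. ∎

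## 4 Conical Barriers

### 4.1 Realisation of a Vector Field

Let $S$ be the unit sphere of $\mathbb R^k$, $k\ge2$, and let $X$ be a smooth vector field tangent to $S$.

**Definition 4.1.** A *realisation* of $X$ consists of a compact convex body $U\subset\mathbb R^m$ containing $0$, with smooth boundary and positive principal curvatures, and two linear maps $v,w:\mathbb R^m\to\mathbb R^k$, such that:

**(R1)** $w(U)$ is the closed unit ball. Consequently, for each $\xi\in S$, the form $\xi\cdot w$ has a unique maximiser $u_\xi$ on $U$. This maximiser is smooth in $\xi$ and satisfies $w(u_\xi)=\xi$.

**(R2)** $v(u_\xi)=\xi-X(\xi)$ for all $\xi\in S$.

**(R3)** The linear forms $\xi\cdot v$ and $\xi\cdot w$ are independent for all $\xi\in S$.

**Lemma 4.1.** *Every smooth $X$ has a realisation with $m=2k$.*

*Proof.* Extend $\xi-X(\xi)$ to a smooth map $\varphi:\mathbb R^k\to\mathbb R^k$. Write $u=(v,w)$ and set
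$$U=\{\gamma\le0\},\qquad\gamma(v,w)=|w|^2+\varepsilon|v-\varphi(w)|^2-1 .$$
The second term is modelled on Mañé's Lagrangian of a vector field [13].

The set $U$ lies in a convex set $\{|w|\le1,\ |v|\le\varepsilon^{-1/2}+C\}$. On the latter, half the Hessian of $\gamma$ in the direction $(\dot v,\dot w)$ is
$$|\dot w|^2+\varepsilon|\dot v-D\varphi\,\dot w|^2-\varepsilon\,(v-\varphi(w))\cdot D^2\varphi[\dot w,\dot w].$$
The last term is $O(\sqrt\varepsilon)|\dot w|^2$. So for small $\varepsilon$ the Hessian is positive definite there, and also $\gamma(0)<0$. This gives the required geometry of $U$.

Finally, $(\varphi(w),w)\in U$ whenever $|w|\le1$, and $|w|=1$ forces $v=\varphi(w)$. This proves (R1) and (R2), while (R3) is evident. ∎

### 4.2 The Admissible Set and its Barrier

To a realisation we attach the following system, with state $x=(r,y)\in\mathbb R\times\mathbb R^k$:
$$\dot r=-1,\qquad\dot y=-v(u),\qquad g(x,u)=2r-y\cdot\big(v(u)+w(u)\big)\le0. \tag{4.1}$$

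**Theorem 4.1.** *For every realisation of $X$, the system (4.1) has*
$$\mathcal A=\{|y|\ge r\},\qquad[\partial\mathcal A]_-=\{|y|=r>0\}.$$
*From each barrier point, the admissible curve and its input are unique up to the time $\bar t=r(0)$. The curve is a barrier trajectory with endpoint $0$, and $\xi=y/r$ satisfies*
$$\frac{d\xi}{d\tau}=X(\xi),\qquad\tau=-\log(\bar t-t).$$

*Proof.* The constraint and (R1) give
$$\tfrac12\tfrac{d}{dt}\big(r^2-|y|^2\big)=y\cdot v-r\ \ge\ r-y\cdot w\ \ge\ r-|y|. \tag{4.2}$$
Thus $r^2-|y|^2$ is nondecreasing in the open cone $|y|<r$, and an admissible curve could never leave that cone. Since $r$ reaches zero, no point of the open cone is admissible.

Now let $|y|\ge r$. While $y\ne0$, apply $u=u_\xi$ with $\xi=y/|y|$. By (R2),
$$\tfrac d{dt}|y|=-1,\qquad|y|\,\dot\xi=X(\xi),\qquad g=2(r-|y|)=\text{const}\le0. \tag{4.3}$$
Once $y=0$ we have $r\le0$, and $u=0$ is feasible forever. This identifies $\mathcal A$.

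At a point with $|y|=r>0$ we have $g(x,u_\xi)=0$. By (R3), the form $\xi\cdot(v+w)$ is not normal to $\partial U$ at $u_\xi$. Hence $u_\xi$ does not minimise $g(x,\cdot)$, and $x\in G_-$. The origin lies in $G_0$, because $g(0,\cdot)\equiv0$. This identifies the barrier.

Along an admissible curve from a barrier point, $\psi=|y|^2-r^2$ is nonnegative and $\psi(0)=0$. By (4.2), $\dot\psi\le\psi/r$ while $r>0$. Gronwall's lemma gives $\psi=0$ on $[0,\bar t)$. Equality therefore holds in (4.2), so $u=u_\xi$ almost everywhere, and (4.3) completes the proof. ∎

**Corollary 4.1.** *Every nonempty compact connected set $K\subset\mathbb R^j$ is homeomorphic to the set of limiting directions of a barrier trajectory of some system (4.1).*

*Proof.* The open $\varepsilon$-neighbourhoods of $K$ are path connected. So there is a bounded smooth curve $c:(0,2)\to\mathbb R^j$ whose cluster set at $0$ is $K$. Choose a smooth $\beta>0$ on $(0,2)$ such that $\beta$ and $\beta c'$ extend smoothly by zero. A locally finite sum of bump functions with rapidly decreasing coefficients will do.

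On $\mathbb R^j\times\mathbb R$, with last coordinate $h$, take the field $-\beta(h)(c'(h),1)$ and cut it off outside a ball containing the graph of $c$. The orbit of $(c(1),1)$ has $\omega$-limit set $K\times\{0\}$. Transfer the field to a sphere by stereographic projection, and apply Lemma 4.1 and Theorem 4.1. ∎

## 5 Persistence of the Conical Barrier

We now perturb (4.1). Assume that
$$|h\cdot DX(\xi)h|\le\tfrac12|h|^2\qquad\text{for all }\xi\in S,\ h\in T_\xi S. \tag{5.1}$$
Every smooth field satisfies (5.1) after multiplication by a small positive constant, which does not change its orbits.

Fix a realisation and an integer $l\ge0$. Let $(f^0,g^0)$, called the *model*, be the system (4.1) with additional states $\eta\in\mathbb R^l$ obeying $\dot\eta=0$. Thus $x=(r,y,\eta)$.

**Theorem 5.1.** *Assume (5.1). For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $(f,g)$ be within distance $\delta$ of the model, with $g(0,\cdot)\equiv0$. Then there are a $C^1$ map $\Gamma:[0,1]\times S\to\mathbb R^{k+l}$ and a $C^1$ vector field $X_0$ on $S$, which are $\varepsilon$-close in $C^1$ to $(r,\xi)\mapsto(\xi,0)$ and to $X$ respectively, such that:*

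*(i) The set*
$$\mathcal C=\{(r,\,r\,\Gamma(r,\xi)):0<r\le1,\ \xi\in S\}$$
*lies in the barrier. Every admissible curve from a point of $\mathcal C$ remains in $\mathcal C$ until it reaches $0\in G_0$, in finite time. Up to that time, the curve and its input are unique.*

*(ii) For each of these curves there is a solution $\xi_0(\tau)$ of $d\xi_0/d\tau=X_0(\xi_0)$ such that*
$$|\xi(\tau)-\xi_0(\tau)|=O(e^{-\tau}),\qquad\tau=-\log r.$$
*Every solution $\xi_0$ occurs in this way.*

*(iii) If $l=0$, the barrier coincides with $\mathcal C$ in the half-space $r<1$.*

**Remark 5.1.** By (ii), the sets of limiting directions of these trajectories are exactly the images of the $\omega$-limit sets of $X_0$ under the embedding $\xi\mapsto(1,\Gamma(0,\xi))/|(1,\Gamma(0,\xi))|$.

The proof needs two lemmas. Throughout, $(f,g)$ is as in the theorem, so that
$$f=f^0+O(\delta),\qquad g=g^0+O(\delta|x|)$$
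uniformly on $\mathbb R^n\times U$. We write $o(1)$ for quantities tending uniformly to zero with $\delta$.

**Lemma 5.1.** *Fix $s_0\in(0,\frac14]$. For small $\delta$:*

*(a) every state with $g(x,0)\le0$, in particular the origin, is admissible;*

*(b) no state with $r>0$, $|y|\le(1-s_0)r$ and $|\eta|\le r$ is admissible;*

*(c) if $l=0$, every state with $|y|\ge(1+s_0)r$ is admissible, by means of a piecewise continuous input.*

*Proof.* (a) Under the input $u=0$ we have $\frac d{dt}g(x,0)=-2+O(\delta)<0$.

(b) Suppose an admissible curve starts at such a state, with $r=r_0$. Then $r$ vanishes within time $2r_0$, and until then $|x|=O(r_0)$. Inequality (4.2) holds with an error $O(\delta r_0)$. Initially $r^2-|y|^2\ge s_0r_0^2$, so this quantity stays above $(s_0-O(\delta))r_0^2>0$. That is impossible when $r=0$.

(c) If $|y|+r\le0$, then $g(x,0)=2r+O(\delta|r|)\le0$ and (a) applies. Otherwise $y\neq0$ and $|r|\le|y|$, and we use $u=u_\xi$ with $\xi=y/|y|$. Then
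$$g=2(r-|y|)+O(\delta|y|)<0,$$
$$\tfrac d{dt}\big(|y|-(1+s_0)r\big)=s_0+O(\delta),\qquad\tfrac d{dt}\big(|y|+r\big)=-2+O(\delta).$$
The curve therefore reaches $|y|+r=0$ in finite time, with $y\ne0$ throughout. ∎

It remains to study a thin layer around the cone. For $r>0$ put
$$y=r(1+s)\xi,\qquad\eta=r\zeta,\qquad\theta=(r,\xi,\zeta),\qquad\tau=-\log r,$$
with $\xi\in S$. Since $\dot r<0$, we may use $\tau$ as time, and primes denote $d/d\tau$. Superscripts denote components. From
$$r'=-r,\qquad(y/r)'=y/r-f^y/f^r,\qquad\zeta'=\zeta-f^\eta/f^r$$
we obtain a system
$$s'=F(\theta,s,u),\qquad\theta'=\Theta(\theta,s,u),\qquad\hat g(\theta,s,u):=g(x,u)/r\le0 .$$

Because $g(0,\cdot)\equiv0$, these functions extend smoothly across $r=0$. For bounded $r,\zeta$ and $|s|\le\frac14$, they are $O(\delta)$-close in $C^3$ to those of the model:
$$F^0=1+s-\xi\cdot v,\qquad\Theta^0=\Big(-r,\ -\frac{v-(\xi\cdot v)\xi}{1+s},\ \zeta\Big),\qquad\hat g^0=2-(1+s)\,\xi\cdot(v+w).$$
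For a covector $P$ at $\theta$, define
$$H(\theta,s,P)=\max\{F-P\cdot\Theta:\ u\in U,\ \hat g\le0\}.$$

**Lemma 5.2.** *There are $s_0\in(0,\frac14]$ and $c>0$ such that the following holds for small $\delta$, on the set $|r|,|\zeta_j|\le3$, $|s|,|P|\le s_0$. We have $\min_U\hat g<0$. The maximum defining $H$ is attained at a unique point $u^*(\theta,s,P)$, and every feasible $u$ satisfies*
$$F-P\cdot\Theta\le H-c\,|u-u^*|^2. \tag{5.2}$$
*The functions $u^*$ and $H$ are smooth, and converge in $C^2$ to those of the model as $\delta\to0$. Moreover $H_P=-\Theta(\theta,s,u^*)$ and $|H_s-3|\le\frac1{10}$. For the model, at $s=0$ and $P=0$,*
$$H^0=0,\qquad H^0_s=3,\qquad-H^0_P=(-r,X(\xi),\zeta). \tag{5.3}$$

*Proof.* Strict feasibility follows from (R3), as in Theorem 4.1, and compactness.

Let $\Lambda=F-P\cdot\Theta-\mu\hat g$. For the model at $(s,P,\mu)=(0,0,1)$ we have $\Lambda=\xi\cdot w-1$. Since $\partial U$ is positively curved, every function $C^2$-close to this one has a unique maximiser on $U$. That maximiser lies on $\partial U$ and is nondegenerate there, and the function falls at least quadratically away from it on $U$. Denote the maximiser of $\Lambda$ by $u(\mu)$.

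At the base point, $u(1)=u_\xi$ and $\hat g=0$. Differentiating the stationarity condition on $\partial U$ gives
$$\frac{\partial}{\partial\mu}\hat g(u(\mu))=-b\cdot Q^{-1}b.$$
Here $-Q$ is the negative definite Hessian of $\xi\cdot w$ on $\partial U$, and $b$ is the gradient of $\hat g^0$ along $\partial U$. By (R3), $b\ne0$.

The implicit function theorem now gives $\mu$ near $1$ with $\hat g(u(\mu))=0$, uniformly in $\theta$, with the stated smoothness and convergence. Set $u^*=u(\mu)$. Since $F-P\cdot\Theta\le\Lambda$ for feasible inputs, with equality at $u^*$, we obtain (5.2).

The first derivatives of $H$ are the corresponding partial derivatives of $\Lambda$. This gives the formula for $H_P$ and, with (R2), the values (5.3). In particular $H_s^0=1+\xi\cdot(v+w)(u_\xi)=3$. Shrinking $s_0$ gives the bound on $H_s$. ∎

*Proof of Theorem 5.1.* Fix $s_0$ and $c$ as in Lemma 5.2.

*Step 1: a candidate barrier.* Let $\mathbb T$ be a circle containing $[-3,3]$, long enough to carry a smooth function $\chi$ with $\chi(t)=t$ on $[-3,3]$ and $-\frac12\le\chi'\le1$. Set $B=\mathbb T\times S\times\mathbb T^l$.

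The function $H^0$ depends on $(r,\zeta)$ only through the terms $rP_r-\zeta\cdot P_\zeta$. We extend it over $B$ by replacing $r$ and $\zeta_j$ with $\chi(r)$ and $\chi(\zeta_j)$. We extend $H$ by multiplying $H-H^0$ by a fixed cutoff, equal to $1$ for $|r|,|\zeta_j|\le2$ and supported in $|r|,|\zeta_j|<3$. The last field in (5.3) becomes
$$Y^0=\big(-\chi(r),\ X(\xi),\ \chi(\zeta_1),\dots,\chi(\zeta_l)\big).$$
Its flow expands vectors by at most $e^\tau$ for $\tau\ge0$. Lemma A.1 yields $V$ with
$$H(\theta,V,dV)=0,\qquad\|V\|_{C^2}=o(1).$$

The field $Y=-H_P(\theta,V,dV)$ is $o(1)$-close to $Y^0$ in $C^1$. For $Y^0$, the invariant manifold $\{\zeta=0\}$ has normal expansion $e^\tau$, and tangential expansion at most $e^{\tau/2}$ by (5.1). By Theorem A.1, $Y$ has an invariant graph $\zeta=W(r,\xi)$ with $\|W\|_{C^1}=o(1)$. Define
$$\Gamma(r,\xi)=\big((1+V(r,\xi,W(r,\xi)))\,\xi,\ W(r,\xi)\big).$$

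*Step 2: a differential inequality.* Consider the layer
$$\mathcal L=\{0<r\le1,\ |s|\le s_0,\ |\zeta|\le2\}\subset G_-.$$
Along any curve in $\mathcal L$ that satisfies the constraints, put
$$\sigma=V(\theta)-s,\qquad\rho=|\zeta-W(r,\xi)|,\qquad e=|u-u^*(\theta,s,dV)|.$$
Then $\mathcal C=\{\sigma=\rho=0\}$. We have $H(\theta,s,dV)=-h\sigma$ with $|h-3|\le\frac1{10}$, so (5.2) gives
$$\sigma'\ge h\sigma+ce^2, \tag{5.4}$$
with equality when $e=0$.

For fixed $(r,\xi)$, the function $Y^\zeta-DW\cdot Y^{(r,\xi)}$ vanishes at $\zeta=W$, by invariance. Its $\zeta$-derivative is $I+o(1)$. Its norm is therefore at most $1.1\rho$.

Next, $|\Theta(\theta,s,u)-Y(\theta)|\le C(|\sigma|+e)$. In the $\zeta$-component the constant is $o(1)$, because that component of $\Theta^0$ does not depend on $(s,u)$. Since also $DW=o(1)$, we obtain $\rho'\le1.1\rho+o(1)(|\sigma|+e)$. Hence
$$(\rho^2)'\le\tfrac52\rho^2+o(1)(\sigma^2+e^2).$$
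Combining this with (5.4), we find that $\Xi=\sigma-\rho^2$ satisfies
$$\Xi'\ge\tfrac52\,\Xi+\tfrac c2e^2\qquad\text{wherever }\sigma\ge0. \tag{5.5}$$

*Step 3: proof of (i).* Under the feedback $u^*(\theta,s,dV)$, a point of $\mathcal C$ moves by $\theta'=Y(\theta)$, $s=V(\theta)$. It stays in $\mathcal C$ and reaches the origin at a finite value of $t$. By Lemma 5.1(a), $\mathcal C\subset\mathcal A$.

Now take any admissible curve starting in $\mathcal L$ with $\Xi\ge0$. While it remains in $\mathcal L$, (5.4) gives $\sigma\ge0$, and then (5.5) gives $\Xi\ge0$. Consequently
$$s\le V<s_0,\qquad|\zeta|\le|W|+\sqrt{2s_0}\le1.$$
It can therefore leave $\mathcal L$ at a finite $\tau$ only through $s=-s_0$, which Lemma 5.1(b) excludes. So $\Xi$ remains bounded as $\tau\to\infty$, and (5.5) forces $\Xi\equiv0$ and $e=0$ almost everywhere.

This has two consequences. First, points of $\mathcal L$ with $\Xi>0$ are not admissible. Such points are obtained from any point of $\mathcal C$ by slightly decreasing $s$, so $\mathcal C\subset[\partial\mathcal A]_-$. Second, every admissible curve from $\mathcal C$ uses the $C^1$ feedback $u^*(\theta,s,dV)$. It is therefore unique until it reaches the origin.

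*Step 4: proof of (ii).* On $\mathcal C$ we have $\xi'=X_r(\xi)$, where $r=e^{-\tau}$ and $X_r(\xi)=Y^\xi(r,\xi,W(r,\xi))$. This family is $o(1)$-close to $X$ in $C^1$, jointly in $(r,\xi)$. Hence $|X_r-X_0|\le r$, and each $X_r$ satisfies (5.1) with $\frac34$ in place of $\frac12$.

Suppose a solution $\xi$ of this equation agrees at time $T$ with a solution $\xi_0$ of $\xi_0'=X_0(\xi_0)$. Gronwall's lemma, applied backwards to the spherical distance, gives
$$\operatorname{dist}(\xi(\tau),\xi_0(\tau))\le\int_\tau^Te^{3(a-\tau)/4}e^{-a}\,da\le4e^{-\tau},\qquad0\le\tau\le T.$$
Keep either solution fixed, let $T\to\infty$, and extract a convergent subsequence of the initial values of the other. This proves both assertions of (ii).

*Step 5: proof of (iii).* Let $l=0$, so that $\Xi=\sigma$. The points inside $\mathcal C$ are not admissible, by Step 3 and Lemma 5.1(b). From a point of $\mathcal L$ with $\sigma<0$, the feedback gives $\sigma'=h\sigma$ and leads to $s=s_0$. Together with Lemma 5.1(c), this shows that all remaining points with $r\le1$ are admissible. Thus, in $r<1$, the boundary of $\mathcal A$ consists of $\mathcal C$ and the point $0\in G_0$. ∎

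With enough states, the hypothesis $g(0,\cdot)\equiv0$ holds automatically after a translation.

**Corollary 5.1.** *Assume (5.1), fix a realisation with $m$ inputs, and let $\varepsilon>0$. There is a nonempty open set of systems with $n=m+1$ and $p=1$, each of which satisfies the conclusions of Theorem 5.1, with $l=m-k$, after a translation of the state.*

*Proof.* Write $g=a(x)+b(x)\cdot u$. For the model, $a=2r$ and $b=-(v+w)^Ty$, and $(v+w)^T$ is injective by (R3). Choose a linear map $E:\mathbb R^{m-k}\to\mathbb R^m$ whose range is complementary to that of $(v+w)^T$. Scale it so that the system with constraint $g^1=g^0+(E\eta)\cdot u$ is within $\delta/2$ of the model.

For $g^1$, the map $x\mapsto(a,b)$ is a linear isomorphism. By the contraction principle, every system close enough to $(f^0,g^1)$ has a point $z$ near $0$ with $a(z)=0$ and $b(z)=0$. After translating $z$ to the origin, such a system is within $\delta$ of the model. ∎

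## 6 Examples

### 6.1 A Spiral in Dimension Three

Let $J$ be the rotation of the plane by a right angle, and let $X(\xi)=J\xi$. This field satisfies (5.1). It is realised with $m=k=2$ by the unit disc, $w(u)=u$ and $v(u)=u-Ju$. System (4.1) reads
$$\dot r=-1,\qquad\dot y_1=-u_1-u_2,\qquad\dot y_2=u_1-u_2,\qquad u_1^2+u_2^2\le1,$$
$$2r-y_1(2u_1+u_2)-y_2(2u_2-u_1)\le0 .$$

Here $\tilde g=2r-\sqrt5\,|y|$. The set $G_0$ and the closure of the barrier $\{|y|=r>0\}$ are two cones that meet only at their vertex. The barrier trajectories are
$$r=\bar t-t,\qquad y_1+iy_2=r\,e^{i(\vartheta-\log r)},\qquad u_1+iu_2=e^{i(\vartheta-\log r)},\qquad\vartheta\in\mathbb R.$$

Since $l=0$, Corollary 5.1 gives the following.

**Corollary 6.1.** *For an open set of input-affine systems with $n=3$, $m=2$, $p=1$ and $U$ the unit disc, there is a point $z\in G_0$ near which the barrier is a punctured disc. From every point of this disc, the admissible curve is unique until it reaches $z$, which it does in finite time, and its set of limiting directions is a simple closed curve.*

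Indeed, $X_0$ has no zero on the circle, so each of its $\omega$-limit sets is the whole circle. By Corollary 3.1, dimension three is the lowest in which tangents can fail to exist for an open set of systems with a semialgebraic input set.

**Remark 6.1.** For these systems, no barrier point near $z$ is admissible by means of a piecewise continuous input, because such an input would produce an ultimate tangent. By Step 5, the points just outside the cone are admissible by such inputs. The admissible set for piecewise continuous inputs is therefore not closed.

**Remark 6.2.** The ultimate tangentiality condition of [7] requires
$$\min_{u\in U(z)}\ \max_{\nu\in\partial\tilde g(z)}\nu\cdot f(z,u)=0,$$
where $\partial\tilde g$ is the generalised gradient. In the displayed system, the left side equals $-2$ at the origin and $1$ at every other point of $G_0$. So the condition has no solution, although the barrier is not empty.

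This does not contradict [7], whose rank assumption (A4) fails at the endpoint. However, by (R3), that assumption holds along each barrier trajectory at all earlier times. The tangentiality condition thus cannot be recovered by continuity in general.

### 6.2 A Horseshoe in Dimension Nine

Take $k=4$, and a smooth field on the three-sphere with a hyperbolic invariant set $K$ that is the suspension of a horseshoe. Scale it so that (5.1) holds. By the structural stability of hyperbolic sets [10, §18.2], every $C^1$-close field has an invariant set on which its flow is orbit equivalent to the flow on $K$.

Lemma 4.1, Corollary 5.1 and Remark 5.1 give an open set of systems with $n=9$, $m=8$ and $p=1$. Each has an endpoint $z$ with two properties:

- Some barrier trajectory ending at $z$ has a set of limiting directions homeomorphic to $K$, which is locally the product of a Cantor set and an interval.
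- Infinitely many distinct closed curves are the sets of limiting directions of other barrier trajectories ending at $z$.

## 7 Conclusion

Ultimate tangentiality presupposes a direction of arrival. For analytic planar input-affine systems with a semialgebraic input set, such a direction exists at every endpoint that is not an equilibrium. From dimension three onwards it need not exist, and its motion can reproduce any smooth flow on a sphere. The cause is a state at which the constraint vanishes for all inputs. Near such a state, the feasible inputs depend to leading order on the direction of approach, and that direction acquires dynamics of its own.

The stability proved here has two limits. First, it holds within the input-affine class. Adding $\varepsilon|u|^2$ to the constraints makes $U(z)$ a single point for every $z\in G_0$, and the input then converges at the endpoint. Second, for $l>0$ the cone $\mathcal C$ is not a hypersurface. We do not know whether chaotic arrival can occur stably on a relatively open part of the barrier, as spiralling does in Section 6.1.

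## Appendix A. A Perturbed Hamilton–Jacobi Equation

We use the persistence theorem for normally repelling invariant manifolds in the following form; see [8] and [9, Theorem 4.1].

**Theorem A.1.** *Let $Z^0$ be a smooth vector field defined near the zero section of a Riemannian vector bundle over a compact manifold without boundary, and tangent to that section. Suppose that $0\le a<b$ and that, for $\tau\ge0$, the linearised flow expands tangent vectors of the section by at most $e^{a\tau}$, and vectors of its normal quotient bundle by at least $e^{b\tau}$. Then every $C^1$ field $Z$ sufficiently $C^1$-close to $Z^0$ has an invariant $C^1$ section. This section tends to zero in $C^1$ as $Z\to Z^0$ in $C^1$.*

**Lemma A.1.** *Let $B$ be a compact Riemannian manifold without boundary. Let $H^0(\theta,s,P)$ be smooth near the zero section of $\mathbb R\times T^*B$, and suppose that on this section*
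$$H^0=0,\qquad H^0_s=3,\qquad H_P^0=-Y^0,$$
*where the flow $\Phi^0$ of $Y^0$ satisfies $\|D\Phi^0_\tau\|\le e^\tau$ for $\tau\ge0$. If $H$ is smooth and sufficiently $C^2$-close to $H^0$, then $H(\theta,V,dV)=0$ has a solution $V\in C^2(B)$. Moreover $V\to0$ in $C^2$ as $H\to H^0$ in $C^2$.*

*Proof.* The characteristic field $Z$ of $H$ is
$$\theta'=-H_P,\qquad s'=H-P\cdot H_P,\qquad P'=H_\theta+H_sP .$$
For the contact form $\alpha=ds-P\,d\theta$, a direct computation gives (see also [2])
$$\alpha(Z)=H,\qquad L_Z\alpha=H_s\,\alpha .$$

For $H^0$, the zero section is invariant and carries the flow $\Phi^0$. The normal linearised flow is
$$(s,P)\mapsto e^{3\tau}\big(s,\,(D\Phi^0_\tau)^{-T}P\big),$$
which expands by at least $e^{2\tau}$. By Theorem A.1, $Z$ has an invariant graph $(s,P)=(V(\theta),\Pi(\theta))$ that is small in $C^1$.

We finish with the usual isotropy argument for conformally symplectic flows (compare [1]). For $H$ close to $H^0$, the induced flow $\Phi$ on $B$ satisfies $\|D\Phi_\tau\|\le e^{3\tau/2}$, and $H_s\ge2$ on the graph. The pull-back of $\alpha$ to $B$ is the continuous form $\beta=dV-\Pi$, and
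$$\Phi_\tau^*\beta=\exp\Big(\int_0^\tau H_s\Big)\beta .$$
Hence $\sup|\beta|\le e^{-\tau/2}\sup|\beta|$ for all $\tau\ge0$, so $\beta=0$. Thus $\Pi=dV$, and $V$ is small in $C^2$. Finally, $Z$ is tangent to the graph, on whose tangent spaces $\alpha$ vanishes. Therefore $H=\alpha(Z)=0$ there. ∎
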